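\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.54cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\rF}{r_{\mathrm{FPS}}}
\newcommand{\rE}{r_{\mathrm{EFPS}}}
\newcommand{\rP}{r_{\mathrm{PROP}}}
\newcommand{\loss}{\operatorname{loss}}

\title{Capacitated power dominating set problem:\\ nearly tight bounds on the number of lazy constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lucci, Delle Donne and Escalante solve the capacitated power dominating set problem by lazily generating constraints on forbidden propagation sets, and suggest that further valid inequalities could improve the method.
We study how many constraints must be generated in the worst case, however they are chosen.
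For $n$ vertices, capacity $k$ and a relative gap $0\le\eps\le1/2$, we show that the logarithm of this number is $\min\{n,\sqrt{(k+1)n/\eps}\}$, up to a factor $O(\log^2 n)$.
This holds for both of their formulations.
We then allow arbitrary valid inequalities in the propagation variables.
For every $k\ge1$, proving optimality still takes $2^{\Theta(n)}$ of them.
For unlimited capacity and $\eps$ below an absolute constant, the exponent is $\min\{n,\sqrt{n/\eps}\}$, again up to a factor $O(\log^2 n)$.
Finally, the fort formulation needs $2^{\Theta(n)}$ constraints even for $\eps=1/2$.
All bounds are unconditional and concern the unit-cost objective.
\end{abstract}

\section{Introduction}

The state of an electric network can be observed from a few measurement devices, because known values propagate through buses that have neither generation nor load.
Minimizing the number of devices is the power dominating set problem (PDS) \cite{Haynes,Brueni}.
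In its capacitated version (CPDS), each device measures at most $k$ incident lines.
Large values of $k$ give back PDS, and the case $k=0$ contains the zero forcing problem.

Exact methods rely mostly on integer linear programming.
Compact models record the time at which each vertex is monitored \cite{Brimkov,Jovanovic}.
Other models have a covering constraint for every \emph{fort} and generate these constraints on demand \cite{BFH,Bozeman,Blasius}.
Lucci, Delle Donne and Escalante \cite{LDE} recently proposed a third approach.
They keep a variable for each propagation and exclude the sets of propagations that create cyclic precedences, called \emph{forbidden propagation sets} (FPSs).
A second formulation uses stronger constraints on \emph{extended} forbidden propagation sets (EFPSs).
On their benchmarks, the best variant adds 17 lazy constraints on average, against about 22,000 for the fort model.
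They name the search for further valid inequalities as a direction for improvement.

Regarding the limits of such models, Aazami \cite{Aazami} proved linear integrality gaps for time-indexed formulations of PDS, and Abiad and Ghasemi Nezhad \cite{Abiad} study how many minimal forts a graph has.
Neither question determines how many constraints an integer program needs in order to reach the right value.
That quantity has been examined for subtour constraints of the traveling salesman problem \cite{Pferschy,Vercesi}.
The closest lower bounds that we know are those of Kaibel and Weltge \cite{KW}, who extend an idea of Jeroslow.
They show that describing tours or arborescences without additional variables takes exponentially many inequalities, and our rings of independent local choices are inspired by their construction.
Their descriptions, however, must be exact for every objective function.
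A lazy algorithm only has to be approximately right for one, and this can be far easier (see Remark~\ref{rem.one}).

This work bounds the number of constraints that a lazy algorithm needs in order to certify a relative gap $\eps$.
We grant the algorithm the best choice of constraints and an exact integer programming solver.
Section~\ref{sec.prelim} introduces the problem and this measure.
Section~\ref{sec.fps} treats FPS and EFPS constraints, Section~\ref{sec.prop} arbitrary valid inequalities in the propagation variables, and Section~\ref{sec.fort} the fort model.
Section~\ref{sec.concl} concludes.
For instances with at most $n$ vertices, $n$ large, our contributions are the following.

\begin{itemize}
\item Let $k\ge0$, $0\le\eps\le1/2$ and $N=\min\{n,\sqrt{(k+1)n/\eps}\}$. Some instance needs $2^{N/80}$ EFPS constraints, and $2^{O(N\ln^2(en/N))}$ FPS constraints suffice for every instance (Theorem~\ref{thm.fps}).
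\item For $k\ge1$ and $\eps$ below an absolute constant, some instance needs $2^{\Omega(\min\{n,\sqrt{n/\eps},k/\eps\})}$ valid inequalities in the propagation variables, whatever their coefficients. The exponent is tight for $\eps=0$, and tight up to a factor $O(\log^2n)$ for unlimited capacity (Theorem~\ref{thm.prop}).
\item For every $k$ and $\eps\le1/2$, the fort model needs $2^{\Theta(n)}$ constraints in the worst case (Proposition~\ref{prop.fort}). For fixed $k$ and fixed $\eps>0$, this is far more than the FPS model ever needs.
\end{itemize}

\section{Capacitated power dominating set problem}\label{sec.prelim}

An instance consists of a graph $G=(V,E)$, a set $V_P\subseteq V$ of zero-injection vertices, and an integer $k\ge0$.
We write $\delta(v)$, $N(v)$ and $N[v]$ for the degree and the open and closed neighborhoods of $v$.
A \emph{placement} puts devices on some vertices and selects at most $k$ neighbors for each device.
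The devices and the selected neighbors are \emph{dominated}, and they are the initially monitored vertices.
Then, repeatedly, a monitored vertex $u\in V_P$ with exactly one unmonitored neighbor $v$ monitors $v$.
The placement is \emph{feasible} if all of $V$ becomes monitored.
We denote by $\gamma$ the least number of devices in a feasible placement.

\subsection{Propagations and forts}

We use the notions of \cite{LDE}.
A \emph{propagation} is a pair $(u,v)$ with \emph{source} $u\in V_P$ and \emph{target} $v\in N(u)$.
It \emph{imposes} the arcs $(x,v)$ for $x\in N[u]\setminus\{v\}$.
For a set $R$ of propagations, $D_R$ is the digraph on $V$ formed by the imposed arcs, and $R$ is an FPS if $D_R$ has a cycle.
For zero forcing, a related obstruction appears under the name of chain twist in \cite{CJMZ}.

We call $R$ \emph{admissible} if its targets are distinct and $D_R$ is acyclic.
These are exactly the sets of propagations that can be used to monitor $V$ from some placement without monitoring a vertex twice.
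Subsets of admissible sets are admissible.
An admissible set has distinct sources, since two propagations with a common source impose a 2-cycle.

Let $y$ be the vector of propagation variables.
For a cycle $C$ of imposed arcs, let $\varphi(C)$ be the set of all propagations that impose some arc of $C$.
The \emph{FPS constraints} and \emph{EFPS constraints} of \cite{LDE} are, respectively,
\[
\sum_{p\in F}y_p\le|F|-1\quad(F\text{ a minimal FPS}),\qquad
\sum_{p\in\varphi(C)}y_p\le|C|-1\quad(C\text{ a cycle}).
\]
A \emph{propagation inequality} is any inequality $\lambda\cdot y\le\lambda_0$ satisfied by the incidence vectors of all admissible sets.

\begin{remark}\label{rem.efps}
A set $R$ with distinct targets violates the EFPS constraint of $C$ if and only if $C$ is a cycle of $D_R$.
So EFPS constraints are propagation inequalities.
A minimal FPS consists of one propagation for each arc of some cycle $C$.
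Hence its targets are distinct, and its constraint is implied by the EFPS constraint of $C$.
\end{remark}

A \emph{fort} is a nonempty set $F\subseteq V$ such that no vertex of $V_P\setminus F$ has exactly one neighbor in $F$.
For $V_P=V$ this is the usual definition.
The first vertex of a fort to be monitored cannot be monitored by propagation, and the unmonitored vertices of an infeasible placement form a fort.
Thus a placement is feasible if and only if it dominates a vertex of every fort \cite{BFH,Bozeman,LDE}.
In particular, a feasible placement has a device in $N[F]$, and in $F$ itself if $k=0$.
For the same reason, each fort gives a propagation inequality
\begin{equation}\label{eq.fort}
\sum_{v\in F}\ \sum_{u\in N(v)\cap V_P}y_{uv}\le|F|-1.
\end{equation}

\subsection{Counting lazy constraints}

The \emph{base model} minimizes the cost $\sum_v s_v$ over binary vectors $(s,w,y)$ subject to
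\begin{align}
&s_v+\sum_{\substack{u\in N(v)\\ \delta(u)\le k}}s_u+\sum_{\substack{u\in N(v)\\ \delta(u)>k}}w_{uv}+\sum_{u\in N(v)\cap V_P}y_{uv}\ge1 && v\in V,\label{eq.cover}\\
&\sum_{u\in N(v)}w_{vu}\le ks_v && v\in V:\ \delta(v)>k,\label{eq.cap}\\
&\sum_{u\in N(v)\cap V_P}y_{uv}\le1 && v\in V,\label{eq.in}\\
&\sum_{u\in N(v)}y_{vu}\le\begin{cases}1-s_v&\text{if }\delta(v)\le k,\\ 1&\text{otherwise,}\end{cases} && v\in V_P.\label{eq.out}
\end{align}
This is the polynomial part of the formulations of \cite{LDE}, including their optional constraints (InP) and (OutP).
We call its solutions \emph{candidates}.
The variables $s,w$ of a candidate describe a placement, in which a device of degree at most $k$ selects all its neighbors.
The variables $y$ describe a set $R$ with distinct sources and distinct targets, and every undominated vertex is a target.

If a binary vector satisfies \eqref{eq.cover} and \eqref{eq.cap} and $D_R$ is acyclic, then its placement monitors the vertices in a topological order of $D_R$, so its cost is at least $\gamma$.
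Also, a candidate satisfying \eqref{eq.fort} dominates a vertex of $F$.
Propagation inequalities can therefore do the work of the constraints of the fort model, one for one.

\begin{definition}
Let $\rF(n,k,\eps)$ be the least $r$ with the following property: for every instance with at most $n$ vertices and capacity $k$, some $r$ or fewer FPS constraints cut off all candidates of cost less than $(1-\eps)\gamma$.
Define $\rE$ and $\rP$ in the same way with EFPS constraints and with propagation inequalities.
\end{definition}

By Remark~\ref{rem.efps}, $\rP\le\rE\le\rF$.
A solver that derives its bound from the base model and the generated constraints cannot certify a relative gap $\eps$ while such a candidate remains.
So lower bounds on these numbers hold for every separation routine, every branching rule and all general-purpose cuts.
We obtain them as follows.

\begin{remark}\label{rem.avg}
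Let $\eps\le1/2$ and $\gamma-\beta>2\eps\beta$, so that $\beta<(1-\eps)\gamma$.
If a random candidate of cost $\beta$ violates each inequality of a class with probability at most $\pi$, then at least $1/\pi$ inequalities of that class are needed.
\end{remark}

Both of our main constructions use one gadget.
For $k\ge1$ and a set $X$ with $1\le|X|\le k$, a \emph{hub} on $X$ is a new triangle $h,h',h''$ of zero-injection vertices, with $h$ joined to all of $X$.

\begin{remark}\label{rem.hub}
Since $\{h',h''\}$ is a fort, every feasible placement has a device in the triangle.
Conversely, one device at $h$ monitors the triangle and $X$.
If $\delta(h)\le k$, it dominates them.
Otherwise it selects $h'$ and all of $X$ except one vertex $x$, and we use the propagations $(h',h'')$ and $(h,x)$.
This respects \eqref{eq.cap} and \eqref{eq.out}.
If no other propagation has its target in the triangle or in $X$, then none of these vertices lies on a cycle of $D_R$.
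\end{remark}

\section{Forbidden propagation sets}\label{sec.fps}

\subsection{Instances that need many constraints}

We build a ring that can be traversed in exponentially many ways, so that each cycle is present in very few of them.
Let $T\ge2$, and let $L\ge2$ be even.
On $\{1,\dots,3T\}$, let $P_0$ be the path $1,2,\dots,3T$.
Let $P_1$ be the path that visits the odd numbers in increasing order and then the even numbers in increasing order.
The two paths have no common edge.
For $j\in\ZZ_L$, write $P_j=P_{j\bmod2}$.

The graph $G_0$ has vertices $m_{j,i}$ for $j\in\ZZ_L$ and $1\le i\le3T$.
For each edge $e$ of $P_j$ it has a path $a_{j,e},b_{j,e},c_{j,e}$.
For both $i\in e$, we join $a_{j,e}$ to $m_{j,i}$ and $c_{j,e}$ to $m_{j+1,i}$.
The vertices $m_{j,\cdot}$, $a_{j,\cdot}$, $b_{j,\cdot}$, $c_{j,\cdot}$ form the \emph{columns} $4j$, $4j+1$, $4j+2$, $4j+3$, numbered modulo $4L$.

Edges join consecutive columns, so $G_0$ is bipartite.
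It has no 4-cycle either.
Indeed, $b_{j,e}$ is the only common neighbor of $a_{j,e}$ and $c_{j,e}$, and $m_{j,i},m_{j,i'}$ have at most one common neighbor because $P_{j-1}$ and $P_j$ are edge-disjoint.

The \emph{ports} are the $2L$ vertices $m_{j+1,i}$ with $i$ an end of $P_j$.
If $k=0$, let $G=G_0$ and $\beta=L$.
If $k\ge1$, split the ports into $\beta=\lceil2L/k\rceil$ groups of size at most $k$, and obtain $G$ by adding a hub on each group.
Put $V_P=V$.
The graph $G$ has at most $12TL+6L\le15TL$ vertices and maximum degree at most $\max\{4,k+2\}$.

\begin{lemma}\label{lem.opt1}
$\gamma\ge\beta+T$.
\end{lemma}
\begin{proof}
For $1\le t\le T$, let $J_t=\{3t-2,3t-1,3t\}$, and let $F_t$ consist of all $a_{j,e}$ and $c_{j,e}$ with $e\subseteq J_t$.
The neighbors of $F_t$ are the vertices $b_{j,e}$ with $e\subseteq J_t$ and the vertices $m_{j,i}$ with $i\in J_t$.
The former have two neighbors in $F_t$.
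So do the latter, because $J_t$ spans a triangle in $P_{j-1}\cup P_j$.
Thus $F_t$ is a fort.

If $k\ge1$, the $T$ sets $N[F_t]$ and the $\beta$ hub triangles are disjoint, and each must contain a device.
If $k=0$, the $L$ columns $4j$ are forts, disjoint from each other and from all $F_t$.
\end{proof}

\begin{lemma}\label{lem.rand1}
There is a random candidate of cost $\beta$ that violates each EFPS constraint with probability at most $2^{-L}$.
\end{lemma}
\begin{proof}
For each $j$, choose two orientations $\sigma_j$ and $\tau_j$ of $P_j$ as a directed path.
All $2L$ choices are uniform and independent.
For each edge $e$ of $P_j$, take the propagations
\begin{equation}\label{eq.four}
(m_{j,i},a_{j,e}),\quad(a_{j,e},b_{j,e}),\quad(b_{j,e},c_{j,e}),\quad(c_{j,e},m_{j+1,i'}),
\end{equation}
where $i$ is the tail of $e$ under $\sigma_j$ and $i'$ is the head of $e$ under $\tau_j$.
Their sources are distinct.
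Every vertex of $G_0$ is a target exactly once, except the $L$ ports $m_{j+1,i}$ with $i$ the first vertex of $\tau_j$.
If $k=0$, put devices on these ports.
If $k\ge1$, delete the propagations into ports and use the hubs as in Remark~\ref{rem.hub}.
This gives a candidate of cost $\beta$, with propagation set $R$.

By Remark~\ref{rem.hub}, every cycle of $D_R$ lies in $G_0$, and its arcs are imposed by propagations from \eqref{eq.four}.
Each such arc advances by zero, one or two columns.
An arc within a column goes from one $a_{j,\cdot}$ to the next in the order of $\sigma_j$, or from one $m_{j+1,\cdot}$ to the next in the order of $\tau_j$.
These arcs form no cycle.
Therefore every cycle winds around the ring, and for each $j$ it meets column $4j$ or column $4j+1$.

Now fix a cycle $C$ whose EFPS constraint is violated with positive probability.
By Remark~\ref{rem.efps}, a violation occurs exactly when $C$ is a cycle of $D_R$.
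For each $j$, fix an arc $(x,v)$ of $C$ with $v$ in column $4j$ or $4j+1$.
As $G_0$ has no cycle of length three or four, at most one neighbor $u$ of $v$ in $G_0$ has $x\in N[u]$.
A violation thus requires $(u,v)\in R$.
This prescribes $\tau_{j-1}$ if $v$ is in column $4j$, and $\sigma_j$ otherwise.
In total, $L$ different orientations are prescribed.
\end{proof}

All cycles in this proof have length at least $2L$.
In particular, the initial constraints for 2-cycles used in \cite{LDE} cut off none of these candidates when $L\ge2$.

\subsection{Small families of constraints that suffice}

In this subsection $|V|\le n$, and $B(x)=\sum_{0\le i\le x}\binom ni$.
The first lemma is a variant of the rigidity of forcing chains proved by Ferrero et al.\ \cite{Rigid}.

\begin{lemma}\label{lem.rigid}
An admissible set is determined by its set of sources and its set of targets.
Consequently, there are at most $n^2B(\ell)^2$ minimal FPSs of size at most $\ell$, and at most $n^24^n$ in all.
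\end{lemma}
\begin{proof}
Let $R,R'$ be nonempty admissible sets with the same sources and targets.
Take $(u,v)\in R$ such that $v$ is the first target in a topological order of $D_R$.
All other vertices of $N[u]$ precede $v$, so they are not targets.
Hence the propagation of $R'$ with source $u$ is also $(u,v)$.
Delete it from both sets and apply induction.
For the second claim, deleting one propagation from a minimal FPS leaves an admissible set.
\end{proof}

The next lemma is the usual argument that bounds pathwidth by the zero forcing number; see \cite{AS,Barioli}.

\begin{lemma}\label{lem.order}
Suppose that a feasible placement dominates $z$ vertices.
Then $V$ has an order $v_1,v_2,\dots$ such that, for each $i$, at most $z$ vertices of $X_i=\{v_1,\dots,v_i\}$ have a neighbor outside $X_i$.
\end{lemma}
\begin{proof}
List the dominated vertices first, and then the others as they are monitored.
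For $i>z$, the first $i-z$ propagations have distinct sources, whose closed neighborhoods lie in $X_i$.
\end{proof}

Together, the two lemmas show that few constraints are needed when $(k+1)\gamma$ is small.

\begin{proposition}\label{prop.small}
Let $t=(k+1)\gamma$.
Some $n^3B(2t)^2$ or fewer FPS constraints cut off all candidates of cost less than $\gamma$.
\end{proposition}
\begin{proof}
Fix the order that Lemma~\ref{lem.order} gives for an optimal placement, and note that $z\le t$.
Let $R$ come from a candidate of cost less than $\gamma$.
Then $R$ is an FPS, and $|R|\ge|V|-t$.
Let $R_i$ consist of the propagations of $R$ with both ends in $X_i$.

A vertex of $X_i$ that is not a source of $R_i$ either is not a source of $R$ or has a neighbor outside $X_i$.
So there are at most $2t$ such vertices.
In the same way, at most $2t$ vertices of $X_i$ are not targets of $R_i$.

Let $i$ be the largest index for which $R_i$ is admissible.
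By Lemma~\ref{lem.rigid}, there are at most $nB(2t)^2$ possibilities for the pair $(i,R_i)$.
The set $R_{i+1}$ is an FPS, and it arises from $R_i$ by adding at most one propagation into $v_{i+1}$ and at most one out of $v_{i+1}$.
Over all candidates, it therefore takes at most $n^3B(2t)^2$ values.
Choose a minimal FPS inside each of them.
\end{proof}

When $\gamma$ is large, we use a theorem of Seymour \cite{Seymour}.
It states that if no fractional packing of directed cycles with unit vertex capacities has value greater than $q\ge1$, then $O(q\log q\log\log q)$ vertices meet all directed cycles.
We only need the weaker bound $C_0\,q\ln^2(eq)$, valid for all $q\ge1$ with an absolute constant $C_0$.

\begin{lemma}\label{lem.short}
Let $0<\ell\le n$.
A candidate that satisfies all FPS constraints with $|F|\le\ell$ has cost at least $\gamma-C_0(n/\ell)\ln^2(en/\ell)$.
\end{lemma}
\begin{proof}
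All cycles of $D_R$ are longer than $\ell$, so every fractional packing has value at most $n/\ell$.
Put additional devices on the vertices given by Seymour's theorem, and delete the propagations into them.
Constraints \eqref{eq.cover} and \eqref{eq.cap} still hold, and the new digraph is acyclic.
\end{proof}

We can now determine the worst case for both formulations.

\begin{theorem}\label{thm.fps}
Let $k\ge0$, $0\le\eps\le1/2$ and $N=\min\{n,\sqrt{(k+1)n/\eps}\}$, with $N=n$ if $\eps=0$.
If $N\ge160$, then
\[
2^{N/80}\ \le\ \rE(n,k,\eps)\ \le\ \rF(n,k,\eps)\ \le\ 2^{O(N\ln^2(en/N))},
\]
where the implied constant is absolute.
The lower bound holds on an instance with $V_P=V$ and maximum degree at most $\max\{4,k+2\}$.
\end{theorem}
\begin{proof}
For the lower bound, let $L$ be the largest even integer with $L\le N/40$, so that $L\ge N/80$.
Let $T=\lfloor8\eps L/(k+1)\rfloor+2$.
Since $\eps N^2\le(k+1)n$, the number of vertices of $G$ is at most
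\[
15TL\le\frac{120\eps L^2}{k+1}+30L\le\frac{3n}{40}+\frac{3n}{4}\le n.
\]
Moreover $\beta\le4L/(k+1)+1$, which gives $2\eps\beta<T$.
Lemmas~\ref{lem.opt1} and \ref{lem.rand1} and Remark~\ref{rem.avg} show that $2^L$ constraints are needed.

For the upper bound, the case $N=n$ follows from Lemma~\ref{lem.rigid}.
Otherwise $N^2=(k+1)n/\eps\ge2n$.
Put $Q=n/N$ and $\Lambda=\ln(eQ)$, so that $1\le\Lambda\le Q$.
For every $x\ge0$,
\begin{equation}\label{eq.binom}
B(x)\le Q^x(1+1/Q)^n\le e^{N+x\Lambda}.
\end{equation}
If $\eps\gamma\ge C_0Q\Lambda$, take all FPS constraints with $|F|\le\ell=N\Lambda$.
By Lemma~\ref{lem.short}, the remaining candidates cost at least $\gamma-C_0Q\Lambda\ge(1-\eps)\gamma$.
If $\eps\gamma<C_0Q\Lambda$, then $(k+1)\gamma<C_0N\Lambda$, and we apply Proposition~\ref{prop.small}.
In both cases \eqref{eq.binom} bounds the number of constraints by $n^3e^{O(N\Lambda^2)}=2^{O(N\Lambda^2)}$.
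\end{proof}

\section{Arbitrary valid inequalities}\label{sec.prop}

Stronger inequalities can defeat the candidates of Lemma~\ref{lem.rand1}.
For example, \eqref{eq.fort} for the fort $F_1$ cuts off all of them.
Sometimes a single inequality settles the whole problem.

\begin{remark}\label{rem.one}
Let $\gamma_0$ be the optimum of the same instance with capacity $0$.
The non-targets of an admissible set form a feasible placement of capacity $0$, so $\sum_py_p\le|V|-\gamma_0$ is a propagation inequality.
A candidate satisfying it costs at least $\gamma_0/(k+1)\ge\gamma/(k+1)$.
Hence $\rP(n,k,\eps)\le1$ whenever $\eps\ge k/(k+1)$, and in particular for $k=0$.
\end{remark}

We show that for $k\ge1$ and small $\eps$ there are instances on which no inequality is nearly as effective.

\subsection{A ring of expanders}

For every $d\ge3$ there is $\eta>0$ such that, in almost every $d$-regular bipartite graph with $T$ vertices per side, each set $W$ of at most $\eta T$ left vertices has at least $(d-2)|W|$ neighbors \cite[Theorem~4.16]{HLW}.
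By symmetry, the same holds on the right.
We take $d=24$, fix such an $\eta\le1/2$, and fix an integer $T_0\ge48/\eta$ such that a graph $H_T$ with both properties exists for all $T\ge T_0$.
Let $\mu=\lfloor\eta T\rfloor\ge\eta T/2$.

Identify each side of $H_T$ with $[T]=\{1,\dots,T\}$.
Split the neighbors of each left vertex $i$ into four sets $S_{i,1},\dots,S_{i,4}$ of size six.
Every element of $[T]$ lies in 24 of these $4T$ sets.

\begin{lemma}\label{lem.exp}
\begin{enumerate}
\item[(a)] A set $Y\subseteq[T]$ with $|Y|\le\mu$ contains at most $\mu/4$ of the sets $S_{i,r}$.
\item[(b)] If $|Y|\le\mu$, then at most $|Y|/2$ indices $i$ have all four sets $S_{i,r}$ meeting $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
The \emph{excess} of a family is the sum of the sizes of its members minus the size of their union.
It does not increase when members are removed.
For $|W|\le\mu$, the family $\{S_{i,r}:i\in W\}$ has excess at most $2|W|$.

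Hence any $x\le\mu$ of the sets have a union of size at least $6x-2x=4x$.
Taking $x=\lfloor\mu/4\rfloor+1$ proves (a).
For (b), let $W$ be any set of at most $\mu$ such indices.
The number of incidences between $Y$ and their sets is at least $4|W|$ and at most $|Y|+2|W|$.
So $|W|\le|Y|/2<\mu$, which proves (b).
\end{proof}

Let $k\ge1$ and $L\ge5280\,T/\eta$.
For each $j\in\ZZ_L$, the graph $G$ has the following vertices.
\begin{itemize}
\item \emph{Nodes} $v_{j,i}\notin V_P$ for $i\in[T]$. They form \emph{layer} $j$.
\item Four \emph{gates} $g_{j,i,r}\in V_P$ for each node $v_{j,i}$. The gate $g_{j,i,r}$ is adjacent to $v_{j,i}$ and to its six \emph{premises} $v_{j-1,i'}$, $i'\in S_{i,r}$.
\item Vertices $f_{j,i}\notin V_P$ for $i\in[T]$, where $f_{j,i}$ is adjacent to $v_{j,i}$.
\item \emph{Connectors} in $V_P$, one adjacent to $f_{j,i}$ and $f_{j,i+1}$ for each $i<T$.
\end{itemize}
Finally, split the gates and connectors into as few groups of size at most $k$ as possible, and add a hub on each group.
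The graph has at most $22TL$ vertices.
Let $\beta$ be $L$ plus the number of hubs, so that $\beta\le2L+5TL/k$.

\begin{lemma}\label{lem.opt2}
$\gamma\ge\beta+\eta T/48$.
\end{lemma}
\begin{proof}
Each set $F_j=\{f_{j,i}:i\in[T]\}$ is a fort.
The sets $N[F_j]$ and the hub triangles are $\beta$ disjoint sets.
Each must contain a device, and none contains a gate.
Consider an optimal placement, and let $z_j$ be the number of dominated nodes in layer $j$.
A device that dominates such a node lies in $N[F_j]$ or on a gate, and it dominates at most six of them.
Hence $z_j\le6(\gamma-\beta+1)$.

Suppose that $z_j<\mu/2$ for all $j$.
Apply propagations one at a time until some layer $j$ has $\mu$ monitored nodes.
At that moment every layer has at most $\mu$.
Only gates can propagate to nodes.
Each does so at most once, and afterwards all its premises are monitored.
By Lemma~\ref{lem.exp}(a), at most $\mu/4$ gates $g_{j,\cdot,\cdot}$ and at most $\mu/4$ gates $g_{j+1,\cdot,\cdot}$ have propagated.
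These are all the gates adjacent to layer $j$, so $z_j\ge\mu/2$, a contradiction.
Therefore $\gamma-\beta\ge\mu/12-1\ge\eta T/48$.
\end{proof}

\subsection{Candidates that almost satisfy every inequality}

Choose an index $i_j\in[T]$ for each layer, and one of its four gates for each node.
All choices are uniform and independent.
Use the hubs as in Remark~\ref{rem.hub}.
Put a device on each $v_{j,i_j}$ and let it dominate $f_{j,i_j}$, which is possible since $k\ge1$.
Let every connector propagate away from $f_{j,i_j}$.
Every node without a device receives the propagation from its chosen gate.
The result is a candidate of cost $\beta$.

Write its propagation set as $R^0\cup R^1$, where $R^1$ consists of the propagations from gates.
A \emph{gate set} is a set of propagations of the form $(g_{j,i,r},v_{j,i})$ with distinct targets.
The digraph $D_{R^0}$ is acyclic, and none of its arcs involves a node.
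So, for a gate set $R'$, the union $R^0\cup R'$ is admissible whenever the nodes can be ordered so that each target comes after the premises of its gate.

\begin{lemma}\label{lem.rand2}
This candidate violates each propagation inequality with probability at most $e^{-\eta L/192}$.
\end{lemma}
\begin{proof}
Let the inequality be $\lambda\cdot y\le\lambda_0$.
We may assume $\lambda\ge0$: admissible sets are closed under taking subsets, so replacing negative coefficients by zero gives a stronger propagation inequality.

For a node $v$, consider the coefficients of the propagations from its four gates to $v$.
Let $\omega_v$ be the largest, fix a \emph{best} gate attaining it, and let $d_v\le\omega_v$ be the difference between the largest and the smallest.
For a gate set $R'$, define
\[
\loss(R')=\sum_v\omega_v-\sum_{p\in R'}\lambda_p.
\]
A node $v$ contributes $\omega_v$ to the loss if it is not a target, and between $0$ and $d_v$ otherwise.
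We construct one gate set of small loss that is compatible with $R^0$, and show that $R^1$ almost always has at least as much loss.

\medskip\noindent\emph{The loss of $R^1$.}
Let $\theta_j$ be the larger of two numbers: the maximum of $d_v$ over layer $j$, and the $\mu$-th largest $\omega_v$ in layer $j$.
Layer $j$ contributes at least $\theta_j$ to $\loss(R^1)$ with probability at least $\eta/2$.
Indeed, if $\theta_j=d_v$, it suffices that $v$ chooses its worst gate, which has probability at least $1/4$.
Otherwise it suffices that the device is on one of the $\mu$ nodes of largest $\omega_v$.
These events are independent for different layers.

Let $\theta$ be the $\lceil L/12\rceil$-th largest of the numbers $\theta_j$.
Among the layers with $\theta_j\ge\theta$, the expected number for which this event occurs is at least $\eta L/24\ge220T$.
The Chernoff bound gives
\begin{equation}\label{eq.chernoff}
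\Pr\bigl[\loss(R^1)<110\,T\theta\bigr]\le e^{-\eta L/192}.
\end{equation}

\medskip\noindent\emph{A gate set of small loss.}
Call layer $j$ \emph{expensive} if $\theta_j>\theta$.
Give each expensive layer the value $-11/12$ and each other layer the value $1/12$.
The total is positive.
Starting just after a minimum of the partial sums, we can therefore renumber the layers cyclically so that, for every $j<L$, at most $(j+1)/12$ of the layers $0,\dots,j$ are expensive.
In particular, layer $0$ is not expensive.

We define a gate set $R^*$, together with a set $Y_j$ of \emph{late} nodes in each layer.
Late nodes always use their best gate.
In layer $0$, the late nodes are those with $\omega_v>\theta$, so $|Y_0|<\mu$.
The other nodes of layer $0$ are not targets.

For $j=1,\dots,L-1$, call a node of layer $j$ \emph{affected} if its best gate has a premise in $Y_{j-1}$.
There are at most $24|Y_{j-1}|$ affected nodes.
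Unaffected nodes use their best gate and are not late.
If layer $j$ is expensive, all affected nodes are late.
If it is not, an affected node uses a gate with no premise in $Y_{j-1}$ when it has one, and is late otherwise.

Thus $|Y_j|\le24|Y_{j-1}|$ for an expensive layer.
For any other layer, Lemma~\ref{lem.exp}(b) gives $|Y_j|\le|Y_{j-1}|/2$, provided that $|Y_{j-1}|\le\mu$.
If $x$ of the layers $1,\dots,j$ are expensive, induction yields
\[
|Y_j|\le\mu\,48^x\,2^{-j}\le\mu\,2^{6x-j}\le\mu\,2^{(1-j)/2}\le\mu\qquad(j\ge1).
\]
In particular $Y_{L-1}=\emptyset$ and $\sum_j|Y_j|\le4.5\,T$.

Order the nodes that are not late by layers $0,\dots,L-1$, followed by the late nodes in the same way.
Every target of $R^*$ then comes after the premises of its gate.
For late nodes of layer $0$, this holds because $Y_{L-1}=\emptyset$.
Hence $R^0\cup R^*$ is admissible for every outcome of $R^0$.

Loss arises only at the non-targets of layer $0$ and at affected nodes of layers that are not expensive.
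Each of these contributes at most $\theta$, so
\[
\loss(R^*)\le T\theta+24\cdot4.5\,T\theta\le110\,T\theta.
\]
The set $R^0\cup R^*$ satisfies the inequality.
If $R^0\cup R^1$ violates it, then $\loss(R^1)<\loss(R^*)$, and \eqref{eq.chernoff} completes the proof.
\end{proof}

\begin{theorem}\label{thm.prop}
There are absolute constants $c,\eps_0,n_0>0$ with the following property.
Let $k\ge1$, $n\ge n_0$, $0\le\eps\le\eps_0$ and $N=\min\{n,\sqrt{n/\eps},k/\eps\}$, with $N=n$ if $\eps=0$.
Then
\[
2^{cN}\le\rP(n,k,\eps)\le2^n.
\]
If $k\ge n$, then also $\rP(n,k,\eps)\le2^{O(N\ln^2(en/N))}$.
\end{theorem}
\begin{proof}
Fix $c_1\le\eta/1000$ small enough that $22c_1(T_0+1)+8800c_1^2/\eta\le1$.
Put $L=\lfloor c_1N\rfloor$ and $T=T_0+\lceil400\eps L/\eta\rceil$.
As $L\le c_1n$ and $\eps L^2\le c_1^2n$, we have $22TL\le n$.
Next,
\[
\frac TL\le\frac{T_0+1}{L}+\frac{400\eps}{\eta}
\qquad\text{and}\qquad
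N\ge\min\{\sqrt n,1/\eps_0\}.
\]
So $L\ge5280\,T/\eta$ once $\eps_0$ is small and $n_0$ is large.
Finally, $\eps L/k\le c_1$ gives
\[
2\eps\beta\le4\eps L+\frac{10\eps TL}{k}\le\frac{\eta T}{100}+\frac{\eta T}{100}<\frac{\eta T}{48}.
\]
By Lemmas~\ref{lem.opt2} and \ref{lem.rand2} and Remark~\ref{rem.avg}, at least $e^{\eta L/192}$ inequalities are needed.

The bound $2^n$ follows by taking \eqref{eq.fort} for all forts.
Now let $k\ge n$ and $N<n$, so that $N^2=n/\eps$.
Every device dominates its closed neighborhood.
Each set of fewer than $\gamma$ devices therefore leaves a specific fort unmonitored, and \eqref{eq.fort} for this fort cuts off all candidates with these devices.
Hence $B(\gamma)$ inequalities suffice.
With $Q=n/N$ and $\Lambda=\ln(eQ)$, either $\eps\gamma\ge C_0Q\Lambda$ and Lemma~\ref{lem.short} applies with $\ell=N\Lambda$, or $\gamma<C_0N\Lambda$.
In both cases we conclude from \eqref{eq.binom}, as in Theorem~\ref{thm.fps}.
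\end{proof}

\section{The fort formulation}\label{sec.fort}

The formulation FORT-IP of \cite{LDE}, adapted from \cite{Bozeman}, has the variables $s,w$ and the constraints \eqref{eq.cap}.
For each minimal fort it has a constraint stating that some vertex of the fort is dominated.
There are fewer than $2^n$ of these.
A standard expansion argument shows that exponentially many are needed even for a very weak bound.

\begin{proposition}\label{prop.fort}
Let $k\ge0$, let $G=H_T$ have $n=2T$ vertices, and let $V_P=V$.
Then $2^{\Omega(n)}$ fort constraints are needed to raise the optimum of FORT-IP to $\gamma/2$.
\end{proposition}
\begin{proof}
Every set $X$ of at most $\mu$ vertices has at least $21|X|$ neighbors outside $X$.
A fort $F$ has at most $24|F|/2$ outside neighbors, so every fort has more than $\eta T$ vertices.
Lemma~\ref{lem.order} with $i=\mu$ shows that a feasible placement dominates at least $21\mu/24$ vertices.
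A device dominates at most 25, so $\gamma\ge\mu/30$.

Place $t=\lceil\gamma/2\rceil-1$ devices independently and uniformly at random.
The cost is less than $\gamma/2$, and each fort contains no device with probability at most $(1-\eta/2)^t=2^{-\Omega(n)}$.
The union bound completes the proof.
\end{proof}

\section{Conclusions and future work}\label{sec.concl}

This work determines, up to logarithmic factors in the exponent, how many constraints the approach of \cite{LDE} needs in the worst case.
For fixed capacity and a fixed gap $\eps\in(0,1/2]$, the exponent is about $\sqrt n$, whereas it is linear for the fort model.
Passing from FPS to EFPS constraints changes the exponent by at most a logarithmic-squared factor.
When $k\ge1$ and optimality is required, no family of valid inequalities in the propagation variables improves it by more than a constant factor.
For unlimited capacity and a small fixed gap, such inequalities lower the exponent from $n$ to about $\sqrt n$, and no further.

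These results count constraints on specially built graphs.
They do not predict running times on real networks, and the upper bounds assert that good families exist without analyzing the separation routine of \cite{LDE}.
The lower bounds do not cover additional variables, which permit compact models \cite{Brimkov}.
Nor do they cover arbitrary inequalities in the device variables, since $\sum_vs_v\ge\gamma$ is one of them.

One natural case remains open.
For fixed $k\ge1$ and a small fixed $\eps>0$, Theorem~\ref{thm.prop} gives only a constant lower bound on $\rP$, while Theorem~\ref{thm.fps} gives the upper bound $2^{O(\sqrt n\log^2n)}$.
It would be interesting to know whether polynomially many propagation inequalities suffice there.

\end{document}
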